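# Opening versus Changing in Dynamic Sum-Radii Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering of an evolving network pays for the clusters it opens and for the clients it moves between them. In 2017, Blanchard and Schabanel gave an algorithm for Dynamic Sum-Radii Clustering with $n$ clients that loses a factor $\alpha=O(\ln n)$ on the first cost and a constant factor $\beta$ on the second. We study how close $\beta$ can come to $1$.

For general distances, we give a randomized algorithm with $\beta=1+(1+o(1))\frac{\ln\alpha}{\alpha}$ whenever $\alpha\ge(1+o(1))\ln n$. For polylogarithmic $\alpha\ge\ln n$, we prove that $\beta-1=\Omega(1/\alpha)$ is necessary unless $P=NP$, and that our $\beta-1$ is optimal up to a constant factor relative to the natural linear program. Our last result concerns points moving on a line. There, $\beta=1$ rules out $\alpha=2^{(\log n)^{1-\gamma}}$ for every $\gamma\in(0,1)$, unless $NP$ has quasi-polynomial algorithms. This also holds for metric dynamic facility location with the sum-of-distances objective, although that problem has a constant-factor approximation.

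**Keywords:** Facility Location, Hardness of Approximation, Bifactor Approximation, Clustering, Dynamic Graphs

## 1 Introduction

**Context.** A dynamic clustering should describe each snapshot of a network by a few tight groups, and it should rarely move a client from one group to another. These goals are measured in different units, and the usual objective adds them at a given exchange rate. An approximation of the sum may therefore contain many more changes than the solution it is compared with. This matters when each change is read as an event in the life of the network. We ask how much must be spent on clusters to keep the number of changes near its target.

**Previous work.** Eisenstat, Mathieu and Schabanel [10] introduced facility location with evolving distances and a cost for each reassignment. For hourly opening costs and metric distances, An, Norouzi-Fard and Svensson [1] obtained a $14$-approximation. Blanchard and Schabanel [3] replaced the sum of distances by the sum of radii and gave an $O(\ln n)$-approximation for general distances. In their analysis the logarithm multiplies only the opening cost, and the changing cost is multiplied by a constant. Their matching lower bound comes from Set Cover. It uses one time step, so it says nothing about that constant.

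The static case suggests that the constant could be removed. In non-metric facility location, a logarithmic loss on the opening cost suffices to lose nothing on the connection cost [16]. Hard constraints on stability have been studied in $k$-clustering, on the reassigned points [6] and on the movement of the centers [5, 7]. The inapproximability results of [5, 7] keep the number of centers fixed, whereas our algorithms may open many more clusters. Closest in spirit is the Label Cover hardness of network design with bounded pairwise distances [9], since the trajectory of a client is a path whose length is its number of changes. We know of no earlier lower bound on the trade-off studied here.

**Our approach: phases.** A client that never wastes a change must leave each facility exactly when the next one becomes available. The time of its changes, modulo a period, is then conserved. We call it the *phase* of the client. A phase can store a label and carry it from one facility to the next, which lets us encode Label Cover, even on a line.

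To obtain nearly tight bounds, we show that a solution with few open facilities must let its phases drift, and that every full turn costs a change. Clients working at many time scales give a further factor $\ln\ln n$ against the linear program. Decoding lists of labels is standard (see [12]), and our hashing of labels plays the role of the partition systems in [11].

Section 2 gives the definitions and statements. Section 3 contains the algorithm, and Sections 4 and 5 the lower bounds.

## 2 Definitions and Main Results

### 2.1 Definitions

**Dynamic Sum-Radii Clustering (DSRC) [3].** An instance has facilities $F$, a set $C$ of $n$ clients, time steps $[T]=\{1,\dots,T\}$, distances $d_{ijt}\ge0$, opening costs $f_{it}\ge0$ and a changing cost $g\ge0$. A solution $\varphi$ assigns a facility $\varphi_{jt}$ to each client $j$ at each time $t$. A facility is *open* when it serves some client. We write

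$$\mathrm{open}(\varphi)=\sum_t\ \sum_{i\text{ open at }t}\Big(f_{it}+\max_{j:\varphi_{jt}=i}d_{ijt}\Big),\qquad \mathrm{ch}(\varphi)=\#\{(j,t):\varphi_{jt}\ne\varphi_{j(t+1)}\}.$$

The cost of $\varphi$ is $\mathrm{open}(\varphi)+g\cdot\mathrm{ch}(\varphi)$. The relaxation of [3] minimizes $A+gZ$, where $A=\sum_{i,r,t}y_{irt}(f_{it}+r)$ and $Z=\sum_{i,j,t}z_{ijt}$, subject to

$$\sum_i x_{ijt}\ge1,\qquad \sum_{r\ge d_{ijt}}y_{irt}\ge x_{ijt},\qquad z_{ijt}\ge x_{ij(t+1)}-x_{ijt},\qquad x,y,z\ge0.\tag{1}$$

Here $r$ ranges over the distances from $i$ to the clients at time $t$. We call $(A,Z)$ the *values* of $(x,y,z)$.

**Bifactor guarantees.** An *$(\alpha,\beta)$-approximation* is a polynomial-time algorithm whose output costs at most $\alpha\cdot\mathrm{open}(\varphi^*)+\beta g\cdot\mathrm{ch}(\varphi^*)$ for every solution $\varphi^*$.

A *budgeted* $(\alpha,\beta)$-approximation receives an integer $K$. It returns a solution with at most $\beta K$ changes and opening cost at most $\alpha\min\{\mathrm{open}(\varphi^*):\mathrm{ch}(\varphi^*)\le K\}$. Trying every $K\le nT$ turns it into an $(\alpha,\beta)$-approximation. Our lower bounds thus apply to both notions.

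### 2.2 Preliminaries

**Rigid instances.** In our constructions, every client-facility distance is either at most $1$ or at least $D-1$, where $D$ is a large parameter. A solution is *admissible* if it only uses distances at most $1$. For $A,Z,\alpha,\varepsilon>0$, such an instance is *$(A,Z,\alpha,\varepsilon)$-rigid* if:

- every admissible solution has at least $Z$ changes; and
- every admissible solution of opening cost at most $2\alpha A$ has more than $(1+2\varepsilon)Z$ changes.

**Lemma 1.** *Set $g=\alpha A/(\varepsilon Z)$ and $D=(2+1/\varepsilon)\alpha A+3$. Then every solution of a rigid instance costs more than $\alpha A+(1+\varepsilon)gZ$. Hence an $(\alpha,1+\varepsilon)$-approximation distinguishes rigid instances from those having a solution with opening cost at most $A$ and at most $Z$ changes.*

*Proof.* The threshold equals each of $D-3$, $\ 2\alpha A+gZ$ and $(1+2\varepsilon)gZ$. A non-admissible solution costs more than the first expression. An admissible solution costs more than the second if its opening cost exceeds $2\alpha A$, and more than the third otherwise. ∎

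**Label Cover.** An instance consists of a bipartite multigraph $(V_0,V_1,E)$ without isolated vertices, an alphabet $\Sigma=\{0,\dots,q-1\}$, and a map $\pi_{ev}:\Sigma\to\Sigma$ for each edge $e$ and endpoint $v$. A labeling $(a_v)$ satisfies $e=uv$ if $\pi_{eu}(a_u)=\pi_{ev}(a_v)$. The *value* is the largest fraction of edges satisfied by a labeling. The size $N$ of the instance is at least $|E|$ and $q$. We use two known results.

- **(LC1)** [8, Corollary 1.4] For every constant $c>0$, it is $NP$-hard to distinguish value $1$ from value at most $(\log N)^{-c}$.
- **(LC2)** [2, 14] There is a constant $\kappa$ such that, for every $k\ge1$, a 3SAT formula of size $N_0$ reduces in time $N_0^{O(k)}$ to an instance with $q\le2^{\kappa k}$. The value is $1$ if the formula is satisfiable, and at most $2^{-k}$ otherwise.

Given lists $\Gamma_v\subseteq\Sigma$, the edge $e=uv$ is *matched* if $\pi_{eu}(\Gamma_u)\cap\pi_{ev}(\Gamma_v)\ne\emptyset$.

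**Lemma 2 (Folklore, see appendix).** *If the value is at most $\zeta$, then at most a fraction $\zeta\Lambda^2$ of the edges are matched and have both lists of size at most $\Lambda$.*

Both of our reductions go through *stages* $\sigma=0,\dots,S-1$. They have one *paid facility* $(\sigma,v,a)$ for each stage $\sigma$, vertex $v\in V_{\sigma\bmod2}$ and label $a\in\Sigma$. We write $v(e,\sigma)$ for the endpoint of $e$ in $V_{\sigma\bmod2}$. The weights $w_v=\deg(v)/|E|$ sum to $1$ on each side, and give the distribution of $v(e,\sigma)$ for a uniform edge $e$.

### 2.3 Our main results

We first improve both factors of [3].

**Theorem 1 (Algorithm).** *Fix $\xi\in(0,1]$, let $n$ be large enough, and let $\alpha\ge(1+\xi)\ln n$ and $\beta=1+(1+\xi)\frac{\ln\alpha}{\alpha}$. From any feasible point of (1) with values $(A,Z)$, one can compute in expected polynomial time a solution with opening cost at most $\alpha A$ and at most $\beta Z$ changes. In particular, DSRC has a randomized budgeted $(\alpha,\beta)$-approximation.*

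Whatever $\beta$ is, $\alpha=(1-\xi)\ln n$ is impossible unless $P=NP$ [3, 8]. The next theorem shows that $\beta-1$ can be improved by a factor of at most $O(\ln\ln n)$ when $\alpha$ is polylogarithmic.

**Theorem 2 (Hardness).** *Let $\alpha=\alpha(n)\le(\ln n)^{O(1)}$ be a positive integer computable in time polynomial in $n$. Unless $P=NP$, DSRC with general distances has no $\big(\alpha,1+\frac1{4000\alpha}\big)$-approximation.*

Relative to (1), the remaining factor is also necessary.

**Theorem 3 (Integrality gap).** *There is an absolute constant $c>0$ with the following property. Fix $c'\ge1$, let $n$ be large enough, and let $\ln n\le\alpha\le(\ln n)^{c'}$. Some instance with $n$ clients and general distances has a feasible point of (1), with values $(A,Z)$, such that every solution costs more than*
$$\alpha A+\Big(1+c\,\frac{\ln\ln n}{\alpha}\Big)gZ.$$

Finally, the triangle inequality does not make $\beta=1$ affordable.

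**Theorem 4 (Hard metric instances).** *Consider DSRC with all $f_{it}=0$, where clients and facilities are points moving on the real line.*

1. *Unless $P=NP$, there is no $((\ln n)^{c},1)$-approximation for any constant $c$.*
2. *Unless $NP$ has quasi-polynomial algorithms, there is no $(2^{(\log n)^{1-\gamma}},1)$-approximation for any constant $\gamma\in(0,1)$.*
3. *There is $c>0$ such that, unless $P=NP$, there is no $(\varepsilon^{-c},1+\varepsilon)$-approximation for any small enough constant $\varepsilon>0$.*

*The same statements hold on the line for the sum-of-distances problem of [1], which has facility-dependent hourly opening costs. There, $\alpha$ multiplies both the opening and the connection costs.*

Theorems 2 and 4 come from deterministic gap reductions. They extend to bounded-error randomized algorithms under the corresponding randomized assumptions.

## 3 Approximation algorithm for the general case

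As in [3, 10], we cut time into intervals for each client and draw one threshold per facility. We make the intervals nearly as long as possible, in the spirit of filtering [13], and repair the rare failures afterwards, as in [15].

Let $\lambda=\alpha/(1+\xi/2)$, $\eta=1/\ln\lambda$ and $\delta=(\ln\lambda+2\ln\ln\lambda)/\lambda$. For large $n$ we have $\eta,\delta<1/4$ and $\lambda(1-\eta)\ge\ln n$.

The *clock* of client $j$ is $c_j(t)=\sum_{s<t}\sum_iz_{ijs}$. For a time interval $I=[s,t]$, let $|I|_j=c_j(t)-c_j(s)$ and $\mu_{ij}(I)=\min_{u\in I}x_{iju}$. By (1), $\mu_{ij}(I)\ge x_{ijt}-\sum_{s\le u<t}z_{iju}$. Summing over $i$ gives

$$\sum_i\mu_{ij}(I)\ge1-|I|_j.\tag{2}$$

> **Algorithm 1: Rounding with two repairs**
>
> 1. For each client $j$, split $[T]$ into *coarse* intervals, the level sets of $\lfloor c_j(\cdot)/(1-\delta)\rfloor$. Split each coarse interval $[s,t]$ into *fine* intervals, the level sets of $\lfloor(c_j(\cdot)-c_j(s))/\eta\rfloor$.
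> 2. Draw independent uniform $Y_i\in(0,1/\lambda]$. Facility $i$ *catches* an interval $I$ of client $j$ if $Y_i\le\mu_{ij}(I)$.
> 3. On each caught coarse interval, assign the client to a facility that catches it.
> 4. Inside the other coarse intervals, treat each fine interval $I$ separately. Use a facility that catches $I$ if there is one. Otherwise, use a facility minimizing $\sum_{t\in I}(f_{it}+d_{ijt})$.

By (2), an interval $I$ of client $j$ is not caught with probability at most

$$\prod_ie^{-\lambda\mu_{ij}(I)}\le e^{-\lambda(1-|I|_j)}.$$

This is at most $e^{-\lambda\delta}=\eta^2/\lambda$ for a coarse interval, and at most $e^{-\lambda(1-\eta)}\le1/n$ for a fine one.

**Lemma 3.** *The expected opening cost is at most $(\lambda+2)A$.*

*Proof.* Let $\rho_{it}$ be the largest $\rho$ with $\sum_{r\ge\rho}y_{irt}\ge Y_i$, if there is one. Since $\Pr\{\rho_{it}=r\}\le\lambda y_{irt}$, opening all these radii costs at most $\lambda A$ in expectation. If $i$ catches the interval $I$ of $j$, then $\rho_{it}\ge d_{ijt}$ for all $t\in I$, by (1). This pays for the caught intervals.

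Let $I$ be a fine interval of $j$, and let $A(I)$ be the part of $A$ paid during $I$. By (1),
$$\sum_i\mu_{ij}(I)\sum_{t\in I}(f_{it}+d_{ijt})\le A(I).$$
By (2), the cheapest facility for $I$ adds at most $A(I)/(1-\eta)\le2A(I)$. It is needed with probability at most $1/n$. Summing over the fine intervals of all $n$ clients gives at most $2A$. ∎

**Lemma 4.** *With probability at least $1-\eta$, there are at most $\big(\frac1{1-\delta}+\frac1\lambda\big)Z$ changes.*

*Proof.* There are at most $Z/(1-\delta)$ boundaries between coarse intervals. An uncaught coarse interval $I$ of $j$ adds at most $|I|_j/\eta$ changes. The expected number of added changes is thus at most $\eta Z/\lambda$, and Markov's inequality applies. ∎

*Proof (Theorem 1).* By Lemma 3, the opening cost exceeds $(\lambda+2)A/(1-2\eta)$ with probability at most $1-2\eta$. So with probability at least $\eta$, both this bound and that of Lemma 4 hold. We repeat until they do, which takes at most $\ln\lambda$ runs in expectation. For large $n$, we have $(\lambda+2)/(1-2\eta)\le\alpha$ and
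$$\frac1{1-\delta}+\frac1\lambda=1+(1+o(1))\frac{\ln\lambda}{\lambda}\le\beta.$$
For the budgeted guarantee, start from a point that minimizes $A$ subject to (1) and $Z\le K$. ∎

## 4 Lower bounds for the general case

### 4.1 Timetables

Fix a period $L\ge2$ and identify $\mathbb Z_L$ with $\{0,\dots,L-1\}$. The *toll times* are $1,1+L,1+2L,\dots,T$. Opening costs are zero at all other times.

**Definition 1 (Timetable).** A *timetable* for a client consists of:

- a partition of the toll times into consecutive groups, the *stages* $\sigma=0,\dots,S-1$. The *core* $[s_\sigma,t_\sigma]$ of a stage runs from its first to its last toll time, so that $s_{\sigma+1}=t_\sigma+L$;
- sets of facilities $F_\sigma$ with $F_\sigma\cap F_{\sigma+1}=\emptyset$, and *phases* $\theta_\sigma:F_\sigma\to\mathbb Z_L$.

The client is at distance $0$ from $i\in F_\sigma$ during
$$[\,s_\sigma-L+1+\theta_\sigma(i),\ t_\sigma+\theta_\sigma(i)\,]\cap[T].$$
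All its other distances equal $D$.

If we choose one facility per stage, all with the same phase, these intervals partition $[T]$. The client is then served at distance $0$ with $S-1$ changes.

Now fix an admissible solution. The *excess* of the client is its number of changes minus $(S-1)$. A stage is *broken* if the client changes facility inside its core. Otherwise, let $p_\sigma$ be the phase of the facility used there. The *drop* between two consecutive unbroken stages is $(p_\sigma-p_{\sigma+1})\bmod L$. A block of consecutive stages is *$\Delta$-steep* if it contains a broken stage, or if the drops inside it sum to at least $\Delta$.

**Lemma 5.** *The excess $X$ is nonnegative. If $0<\Delta\le L$ and the client has $k$ disjoint $\Delta$-steep blocks, then $X\ge\frac{k\Delta}{2L}-\frac12$.*

*Proof.* During the core of $\sigma$, only facilities of $F_\sigma$ are at distance $0$. So the facilities $i$ and $i'$ used at times $t_\sigma$ and $s_{\sigma+1}$ differ, which accounts for $S-1$ changes. Between these two times, $i$ is available up to $t_\sigma+\theta_\sigma(i)$, and $i'$ from $t_\sigma+1+\theta_{\sigma+1}(i')$ on. Hence a second change is needed if $\theta_{\sigma+1}(i')>\theta_\sigma(i)$.

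List the phases used at times $s_0,t_0,s_1,t_1,\dots$. Each strict increase in this list costs an additional change, whether it occurs inside a core or between two cores. So there are at most $X$ increases. Sum the differences (entry minus next entry) $\bmod\ L$ along the list. The result is the first entry, minus the last, plus $L$ times the number of increases. It is thus at most $L(X+1)$, and it includes every drop.

At most $X$ stages are broken. Therefore $k\Delta\le X\Delta+L(X+1)\le L(2X+1)$. ∎

To reach exactly $n$ clients, we will add *idle* clients. They stay at distance $0$ from one extra facility of zero opening cost. All other distances involving them or this facility equal $D$. They affect none of the bounds, and we ignore them below.

### 4.2 Hardness of approximation

Take a Label Cover instance of large size $N$. Let $n=N^4$, $\alpha=\alpha(n)$, and

$$\Lambda=16\alpha,\qquad r=\lceil\log_2\Lambda\rceil,\qquad\Lambda'=(r+1)\Lambda,\qquad R=48\Lambda,\qquad S=R(r+1).$$

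Let $L$ be a prime in $[8\Lambda'^2,16\Lambda'^2]$, and let $\Delta=rL/(12\Lambda)\le L$. By (LC1), it is $NP$-hard to distinguish value $1$ from value at most $\zeta=1/(8r\Lambda'^2)$.

Let $\mathcal H$ be the multiset of maps $h=h_2\circ h_1$, where:

- $h_1:\Sigma\to\mathbb Z_L$ ranges over a family of size $O((q+L)^2)$ in which any two labels collide with probability at most $1/L$ [4];
- $h_2$ ranges over the polynomials of degree at most $r$ over $\mathbb Z_L$.

**Definition 2 (The hashed instance).** There are $S$ toll times, each forming one stage. The paid facility $(\sigma,v,a)$ has opening cost $w_v$ at toll times. There is one client for each pair $(e,h)\in E\times\mathcal H$. With $v=v(e,\sigma)$, its timetable is
$$F_\sigma=\{(\sigma,v,a):a\in\Sigma\},\qquad\theta_\sigma(\sigma,v,a)=h(\pi_{ev}(a)).$$

Since $L^{r+1}=\exp(O((\ln\ln N)^2))$, the number $n_0=|E||\mathcal H|$ of these clients is at most $n$, and the construction takes polynomial time. Set $A=S$ and $Z=n_0(S-1)$.

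Suppose that a labeling $(a_v)$ satisfies every edge. For each client, the facilities $(\sigma,v,a_v)$ in its timetable all have the same phase. Using them gives a solution with opening cost $A$ and $Z$ changes.

**Lemma 6.** *If the value is at most $\zeta$, the hashed instance is $(A,Z,\alpha,\frac1{3072\alpha})$-rigid.*

*Proof.* The first condition follows from Lemma 5. Consider an admissible solution with opening cost at most $2\alpha S$. Let $\Gamma_{\sigma v}$ be the set of labels $a$ such that $(\sigma,v,a)$ is open at the toll time of stage $\sigma$. Then $\sum_{\sigma,v}w_v|\Gamma_{\sigma v}|\le2\alpha S$.

Split the stages into $R$ blocks of $r+1$ consecutive stages. Choose a block, an edge $e$ and a map $h$ uniformly and independently. Let $Y_0,\dots,Y_r$ be the sets $\pi_{ev}(\Gamma_{\sigma v})$, with $v=v(e,\sigma)$, for the successive stages of the block. Let $Y$ be their union. We discard four events in turn.

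**(E1)** *The $r+1$ lists $\Gamma_{\sigma v(e,\sigma)}$ have total size above $\Lambda'$.* The expected total is at most $2\alpha(r+1)=\Lambda'/8$. So this has probability at most $1/8$.

**(E2)** *(E1) fails, and some $Y_k$ meets $Y_{k+1}$.* Apply Lemma 2 to each pair of consecutive stages. The probability is at most $r\zeta\Lambda'^2=1/8$.

**(E3)** *(E1) fails, and $h$ is not injective on $Y$.* Two labels collide under $h$ with probability at most $2/L$. So this has probability at most $\Lambda'^2/L\le1/8$.

**(E4)** *None of the above holds, and the block is not $\Delta$-steep for client $(e,h)$.* Then there are $b_k\in Y_k$ such that the $r$ drops $(h(b_k)-h(b_{k+1}))\bmod L$ are positive and have sum below $\Delta\le L$. In particular, $b_0,\dots,b_r$ are distinct.

Fix a block and an edge for which (E1) fails, and a map $h_1$ that is injective on $Y$. For any tuple of distinct $b_k\in Y_k$, the values $h(b_k)$ are independent and uniform over the choice of $h_2$. Hence so are the $r$ drops. The number of positive integer $r$-tuples with sum at most $\Delta$ is $\binom{\lfloor\Delta\rfloor}{r}\le(3\Delta/r)^r$. A given tuple $(b_k)$ therefore qualifies with probability at most $(3\Delta/(rL))^r=(4\Lambda)^{-r}$.

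By the AM–GM inequality, there are at most $\Lambda^{r+1}$ tuples. So (E4) has probability at most $\Lambda/4^r\le1/\Lambda\le1/8$.

Thus at least half of the (client, block) pairs are $\Delta$-steep. By Lemma 5, and since $r\ge4$, the mean excess is at least
$$\frac R2\cdot\frac{\Delta}{2L}-\frac12=r-\frac12>\frac{r+1}2=\frac S{1536\alpha}.$$
The solution therefore has more than $(1+\frac1{1536\alpha})Z$ changes. ∎

Theorem 2 now follows from Lemmas 1 and 6.

### 4.3 Forcing the factor $\ln\ln n$ against the LP

We now rotate the phases by one unit at every stage. A fractional solution is indifferent to this rotation. An integral solution that keeps nearly the same facilities open is not: the phases it misses form moving barriers, which push the clients down. Clients at many time scales will ensure that, at a typical scale, the useful facilities do stay nearly the same.

Set
$$B=4\big\lfloor\tfrac14\sqrt{\ln n}\big\rfloor,\qquad k=\lfloor\log_{16}B\rfloor,\qquad L=\lceil32\alpha/k\rceil,\qquad Q=kL,\qquad R=16L.$$
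For large $n$ we have $B\le L\le33\alpha/k$ and $k\ge(\ln\ln n)/6$.

A map $h:[Q]\to\mathbb Z_L$ is *balanced* if every residue has $k$ preimages. It *leaves holes* in $W\subseteq[Q]$ if any $B/4$ cyclically consecutive residues include one outside $h(W)$.

**Lemma 7 (Proof in the appendix).** *For large $n$, there is a multiset $\mathcal H$ of $8Q$ balanced maps such that, for every $W\subseteq[Q]$ with $|W|\le Q/2$, at least half of them leave holes in $W$.*

**Definition 3 (The rotating instance).** Take an ordered forest of $R$ complete $B$-ary trees of height $B$. Its $\tau=RB^B$ leaves, from left to right, are the toll times. The facilities are $\{0,1\}\times[Q]$, each with opening cost $1$ at toll times.

For each *level* $\ell\in\{0,\dots,B-1\}$ and each $h\in\mathcal H$, there are $B^{B-1-\ell}$ identical clients. Their stages are the leaf sets of the nodes of depth $\ell+1$, from left to right, and
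$$F_\sigma=\{\sigma\bmod2\}\times[Q],\qquad\theta_\sigma(\sigma\bmod 2,\,a)=(h(a)-\sigma)\bmod L.$$

The number of these clients is $n_0\le8QB^B$, which is at most $n$ for large $n$. Let $A=2\tau$, and let $Z$ be the sum over the clients of their number of stages minus one.

**Lemma 8.** *Program (1) has a feasible point with values $(A,Z)$.*

*Proof.* Each client picks one uniform phase and, in each stage, a uniform facility among the $k$ facilities with that phase. Let $x$ and $z$ be the expectations of the indicator variables of this assignment. Then $\sum z_{ijt}=Z$, and $x_{ijt}\le1/Q$ at toll times. Open every facility with radius $0$, to extent $1/Q$ at toll times and to extent $1$ at other times. This costs $2\tau$. ∎

**Lemma 9.** *The rotating instance is $(A,Z,\alpha,\frac1{64L})$-rigid.*

*Proof.* The first condition again follows from Lemma 5. Consider an admissible solution with opening cost at most $4\alpha\tau$.

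*Few facilities are useful in a typical block.* For a node $u$, let $O_u$ be the set of facilities open at every toll time below $u$. Let $m_\ell$ be the mean of $|O_u|$ over the nodes of depth $\ell$. We have $O_u\subseteq O_{u'}$ for every child $u'$ of $u$, so $m_0\le\dots\le m_B\le4\alpha$.

For an internal node $u$, let $W_u\subseteq[Q]$ be the set of second coordinates of the facilities in $\bigcup_{u'}O_{u'}$, where $u'$ ranges over the children of $u$. Then
$$|W_u|\le|O_u|+\sum_{u'}\big(|O_{u'}|-|O_u|\big).$$
For a uniform level $\ell$ and a uniform node $u$ of depth $\ell$, this gives
$$\mathbb E|W_u|\le\frac1B\sum_{\ell=0}^{B-1}\big(m_\ell+B(m_{\ell+1}-m_\ell)\big)\le2m_B\le8\alpha.$$
So $|W_u|\le16\alpha\le Q/2$ with probability at least $1/2$.

For a client of level $\ell$, the children of each node $u$ of depth $\ell$ form a block of $B$ stages. Every level has $|\mathcal H|RB^{B-1}$ (client, block) pairs, for a total of $P=|\mathcal H|RB^B$. In a uniform pair, $(\ell,u)$ is distributed as above, and $h$ is uniform and independent of it. By Lemma 7, $h$ leaves holes in $W_u$ for at least $P/4$ pairs.

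*These pairs are $B/2$-steep.* We may assume that no stage of the block is broken. The facility used in each stage is then open throughout its core. So the second coordinates $a_1,\dots,a_B$ of these facilities lie in $W_u$. The drops $\delta_1,\dots,\delta_{B-1}$ satisfy
$$h(a_{i+1})\equiv h(a_i)+1-\delta_i\pmod L.$$
Define integers $b_1=h(a_1)$ and $b_{i+1}=b_i+1-\delta_i$. This sequence rises by at most $1$ per step, and its residues stay in $h(W_u)$. One of the integers $b_1+1,\dots,b_1+B/4$ has its residue outside $h(W_u)$, so the sequence can neither reach it nor pass it. Hence $b_B-b_1\le B/4-1$, and
$$\sum_i\delta_i=B-1-(b_B-b_1)\ge B/2.$$

*Counting changes.* We have $n_0\le P/R$ and $Z\le BP$. By Lemma 5, the total excess is at least
$$\frac P4\cdot\frac{B/2}{2L}-\frac{n_0}2\ \ge\ \frac{BP}{16L}-\frac P{32L}\ >\ \frac Z{32L}.\qquad∎$$

Since $\frac1{64L}\ge\frac{\ln\ln n}{64\cdot33\cdot6\,\alpha}$, Lemmas 1, 8 and 9 prove Theorem 3.

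## 5 Lower bounds for the Metric Case

Timetables violate the triangle inequality: two clients at distance $0$ from one facility must be close to the same facilities. We get around this by letting clients meet only during short windows, and by letting each client count time in its own way between them. Free facilities will serve a client for $L$ units of its own time, and paid facilities for $L+1$.

### 5.1 A hard instance family on the line

Given a Label Cover instance, set
$$L=2q,\qquad S=8L,\qquad M=3SqL+S+1.$$
The clients are the edges, so $n=|E|$.

**Windows.** Each paid facility $(\sigma,v,a)$ has its own *window* of $L+1$ consecutive time steps. The windows are disjoint and appear in order of nondecreasing $\sigma$. Each is preceded by a *gap* of $L$ steps, and the last is followed by a gap of $M$ steps. Client $e$ *attends* the $Sq$ windows with $v=v(e,\sigma)$.

**Ticks.** We mark $M$ time steps as the *ticks* of client $e$, from left to right. All steps of the windows it attends are ticks. In the gap just before an attended window $(\sigma,v,a)$, we mark between $1$ and $L$ steps, so that

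$$\#\{\text{ticks of }e\text{ before the window}\}\equiv\sigma+2\pi_{ev}(a)+1\pmod L.\tag{3}$$

This uses at most $Sq(2L+1)<M$ ticks. The remaining ones are placed in the final gap.

Consider two attended windows, the earlier in stage $\sigma$ and the later in stage $\sigma'$. Let $b$ and $b'$ be their projected labels $\pi_{ev}(a)$. By (3), the number of ticks strictly between them is congruent to

$$(\sigma'-\sigma-1)+2(b'-b)\pmod L.\tag{4}$$

**Escorts.** For each client $e$ and each time interval $I$ containing at most $L$ ticks of $e$, there is a facility $(e,I)$, called an *escort*.

**Definition 4 (The line instance).** All opening costs are zero. The positions on the real line are as follows.

- The $j$-th client is at $0$ during the windows it attends, and at $jD$ otherwise.
- The paid facility $(\sigma,v,a)$ is at $w_v\in(0,1]$ during its window, and at $-D$ otherwise.
- The escort $(e,I)$ is at the position of $e$ during $I$, and at $-D$ otherwise.

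The horizon $T$ is polynomial in $N$ and there are at most $nT^2$ escorts, so the construction takes polynomial time. Set $A=S(L+1)$ and $Z=3Sqn=48q^2n$.

### 5.2 Counting the changes

In an admissible solution, a *run* of a client is a maximal time interval during which it keeps the same facility. A run is *long* if it is an entire window, served by the paid facility of that window.

**Lemma 10.** *A long run contains $L+1$ ticks of its client. Every other run contains at most $L$.*

*Proof.* A paid facility is within distance $1$ of client $e$ only during its window, and only if $e$ attends that window. A run on an escort $(e,I)$ lies inside $I$.

An escort $(e',I)$ with $e'\ne e$ is within distance $1$ of $e$ only during windows attended by both clients. Windows are separated by gaps, so such a run lies inside one window. It cannot be the whole window, because $I$ would then contain $L+1$ ticks of $e'$. ∎

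The *waste* of a run that is not long is $L$ minus its number of ticks. If a client has $k$ runs, of which $\ell$ are long, and total waste $\omega$, then

$$kL=M-\ell+\omega=3SqL+1+(S-\ell+\omega).\tag{5}$$

**Lemma 11.** *If the Label Cover instance has value $1$, there is a solution with opening cost $A$ and $Z$ changes.*

*Proof.* Let $(a_v)$ satisfy all edges. In every stage $\sigma$, serve $e$ by $(\sigma,v,a_v)$, with $v=v(e,\sigma)$, throughout its window. The radii sum to $(L+1)\sum_{\sigma,v}w_v=A$.

The remaining time of $e$ forms $S+1$ intervals, each containing at least one tick. Cover each of them by as few escorts of $e$ as possible. This has no opening cost, and wastes at most $L-1$ per interval. By (4), the number of ticks in each of the $S-1$ inner intervals is a multiple of $L$, so these waste nothing.

Thus $\ell=S$ and $1+\omega<2L$. By (5), $1+\omega$ is a multiple of $L$, so it equals $L$. Hence $k=3Sq+1$, and each client makes $3Sq$ changes. ∎

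**Lemma 12.** *If the value is at most $1/(1024\alpha^2)$, the line instance is $(A,Z,\alpha,\frac1{96q^2})$-rigid.*

*Proof.* Fix an admissible solution. Let $\Gamma_{\sigma v}$ be the set of labels $a$ such that some client has a long run on $(\sigma,v,a)$. The opening cost is at least $(L+1)\sum_{\sigma,v}w_v|\Gamma_{\sigma v}|$.

Group the stages into $S/2=4L$ *rounds* $\{2\rho,2\rho+1\}$. Each round gives one list to every vertex. Let $\nu_e$ be the number of rounds in which $e$ is not matched.

Consider two successive long runs of $e$ within one round.

- If they are in the same stage, then (4) is odd, hence nonzero modulo the even number $L$.
- If they are in different stages and $e$ is not matched in this round, then (4) equals $2(b'-b)$ with $0<|b'-b|<q$. This is also nonzero modulo $L$.

In both cases, the runs between the two long runs waste at least $1$. At most one successive pair in a round has its runs in different stages. So the number of long runs in a round, minus the waste between them, is at most $2$. It is at most $1$ if $e$ is not matched in that round.

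Summing over the rounds gives $\ell-\omega\le S-\nu_e$. By (5), $kL\ge3SqL+1+\nu_e$. The number of changes of $e$ is therefore

$$k-1\ge3Sq+\lfloor\nu_e/L\rfloor.\tag{6}$$

In particular, there are at least $Z$ changes.

Suppose now that the opening cost is at most $2\alpha A$. For a uniform edge and a uniform round, the two lists have expected total size at most $4\alpha$. The total exceeds $16\alpha$ with probability at most $1/4$. By Lemma 2, the probability that the edge is matched with both lists of size at most $16\alpha$ is also at most $1/4$.

So the mean of $\nu_e$ is at least $2L$, and the mean of $\lfloor\nu_e/L\rfloor$ is greater than $1$. By (6), there are more than $Z+n=(1+\frac1{48q^2})Z$ changes. ∎

*Proof (Theorem 4).* By Lemmas 1, 11 and 12, an $(\alpha,1+\frac1{96q^2})$-approximation distinguishes value $1$ from value at most $1/(1024\alpha^2)$. So does any approximation with smaller factors.

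For item 1, take $\alpha=\lceil(\ln N)^c\rceil$ and apply (LC1), noting that $n\le N$.

For items 2 and 3, apply (LC2) with $\alpha=\lfloor2^{k/2}/32\rfloor$. In item 2, take $k=\lceil(\log N_0)^{1/\gamma}\rceil$. The reduction is then quasi-polynomial and $\log n=O(k^{1+\gamma})$. Hence $(\log n)^{1-\gamma}=O(k^{1-\gamma^2})=o(k)$, as required. In item 3, take the largest $k$ with $96\cdot2^{2\kappa k}\le1/\varepsilon$. The reduction is polynomial, and $\alpha\ge\varepsilon^{-1/(5\kappa)}$ when $\varepsilon$ is small enough.

For the sum-of-distances objective, place each paid facility at $0$ during its window and give it hourly opening cost $w_v$. Escorts remain free. The admissible solutions and their costs are unchanged, and all other solutions cost at least $D$. The same proof applies. ∎

## 6 Conclusion and Open Problems

The guarantee of [3] improves to a factor $(1+o(1))\ln n$ on the opening cost together with a factor $1+O(\ln\ln n/\ln n)$ on the changing cost. With a logarithmic first factor and general distances, the term $\ln\ln n/\ln n$ is optimal up to a constant relative to (1). It cannot be made $o(1/\ln n)$ unless $P=NP$. Removing it altogether is as hard as Label Cover, even on a line.

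We leave two gaps open. The first is the factor $\ln\ln n$ between Theorems 1 and 2. By Theorem 3, an algorithm that removes it would need a stronger lower bound than (1). The second is the exponent of $1/\varepsilon$ in the metric case, where Theorem 4 gives only some positive constant and Theorem 1 gives $1+o(1)$.

## A Omitted proofs

### A.1 Proof of Lemma 2 (Lists of labels)

Give each vertex an independent uniform label from its list, or any label if the list is empty. A matched edge whose lists both have size at most $\Lambda$ is satisfied with probability at least $1/\Lambda^2$. The expected fraction of satisfied edges is at most $\zeta$, which gives the bound. ∎

### A.2 Proof of Lemma 7 (Maps that leave holes)

Fix $W$ with $|W|\le Q/2$, and let $h$ be a uniform balanced map. Fix $B/4$ consecutive residues, and reveal their preimages one element at a time. At most $kB/4\le Q/4$ elements are revealed. So each new element lies outside $W$ with conditional probability at least $1/4$.

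Each residue is therefore outside $h(W)$ with probability at least $4^{-k}\ge B^{-1/2}$, whatever the preimages of the earlier residues are. Take a union bound over the $L$ choices of the first residue. The map $h$ fails to leave holes in $W$ with probability at most
$$L\,(1-B^{-1/2})^{B/4}\le L\exp(-\sqrt B/4).$$
This is at most $1/4$ for large $n$, because $\ln L=O(\ln\ln n)$ and $\sqrt B=\Theta((\ln n)^{1/4})$.

Now draw $8Q$ maps independently. By Hoeffding's inequality, more than half of them fail for $W$ with probability at most $\exp(-2\cdot8Q/16)=\exp(-Q)$. There are at most $2^Q$ sets $W$, and $2^Q\exp(-Q)<1$. So some choice of maps works for all of them. ∎
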